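# Axioms for the envelope theorem when utility is ordinal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope theorems place assumptions on a utility function, yet the primitive of a model is often a family of preference orderings indexed by a parameter. For a parameter in $[0,1]$ and an arbitrary set of actions, we characterise the preferences that have a utility satisfying the integrable-bound hypothesis of Milgrom and Segal. Besides a utility at each parameter separately, the characterisation requires one axiom against money pumps for every countable ordinal. No countable list of axioms of the usual (coanalytic) kind can replace these: already with countably many actions, the preferences in question form a complete analytic set. When actions form an interval, the differentiability hypotheses of envelope theorems have no coanalytic characterisation either. In contrast, a single axiom replaces the list when the bound lies in $L^p$ with $p>1$, and another does so when utility has a uniformly Lipschitz derivative.

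## 1 Introduction

A function $U:A\times[0,1]\to\mathbb R$ is *dominated* if there is an integrable $w\ge 0$ such that

$$|U(a,\theta)-U(a,\eta)|\le\int_\eta^\theta w\qquad\text{for all }a\in A\text{ and all }\eta\le\theta. \tag{1}$$

This is the central hypothesis of the envelope theorem of Milgrom and Segal (2002, Theorem 2). Let $U$ be dominated, let each $U(a,\cdot)$ be differentiable, and let $a^*(\theta)$ maximise $U(\cdot,\theta)$ over a fixed subset of $A$. Then the value $V(\theta)=U(a^*(\theta),\theta)$ satisfies

$$V(\theta)=V(0)+\int_0^\theta U_\theta(a^*(\eta),\eta)\,d\eta, \tag{2}$$

where $U_\theta$ is the partial derivative in the parameter.

Optimal choices depend only on the orderings that the functions $U(\cdot,\theta)$ represent. A modeller may therefore apply a different increasing transformation at every $\theta$, and doing so can create or destroy (1). In this article we ask which preferences have *some* representation that satisfies the hypotheses of an envelope theorem.

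### 1.1 Motivation

Hildenbrand (1970), Mas-Colell (1977) and Levin (1983) give conditions for a utility that varies continuously with the parameter. O'Callaghan (2017) names the Milgrom–Segal theorems as his main reason for seeking one. With countably many actions and a perfectly normal parameter space, he shows that orderings have such a utility exactly when they are *pairwise stable*: each strict preference holds on an open set of parameters. Continuity falls short of (1), however, and the difference can be seen in preferences.

**Example 1.** An action $(i,r)$ consists of $i\in\{0,1\}$ units of a good and a rational amount $r$ of money. Preferences are represented by $i\,\kappa(\theta)+r$, where $\kappa(\theta)=\sqrt\theta$.

At $\theta=0$, give the agent one unit of money. Move the parameter to $1/n^2$, where she is willing to buy the good for $1/n$. Move it back to $0$, where she is willing to give the good away. After $n$ rounds she holds the action that she had before the gift, and the parameter has travelled a total distance of $2/n$.

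In a representation with $|U_\theta|\le L$, the gift would thus be worth at most $2L/n$ for every $n$. So no representation has a bounded derivative.

The agent in Example 1 is a money pump driven by small movements of the parameter. Our axioms limit how cheaply such a pump can be run.

### 1.2 Overview

Theorems 1–3 hold for any set of actions. Each combines an ordering axiom with a restriction on pumps. Theorem 1 shows that a single axiom, *cyclic stability*, corresponds to (1) with $w\in L^p$ for a given $p>1$. Theorem 2 treats the Milgrom–Segal case $p=1$. There one must exclude limits of pumps, limits of such limits, and so on through the countable ordinals. Theorem 3 gives a single axiom for a utility whose derivative is Lipschitz, uniformly in the action.

Our main result, Theorem 4, shows that the transfinite form of Theorem 2 is unavoidable. With countably infinite $A$, the preferences that have a dominated representation form a complete analytic set. Hence they are not characterised by any countable list of axioms of the form "for all sequences of actions, parameters and numbers, a given Borel condition holds". Theorem 5 reaches the same conclusion about axioms for the differentiability hypotheses, when $A=[0,1]$.

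The closest earlier result on the positive side is that of Levin (1984), who obtains Lipschitz utilities for a preorder on a metric space from a condition on chains. The case $p=\infty$ of Theorem 1 is a parametric relative of his result. Levin (2008) obtains smooth utilities, also with parameters, for preferences that are invariant under positive translations. Ok and Weaver (2021) study Lipschitz expected utility. We assume no metric or algebraic structure on actions, and Lemma 2 supplies the countability that such structure usually provides.

Several of our tools are borrowed. The shortest-path construction in Lemma 1 is that of Levin (1984) and Rochet (1987). The separation argument in Theorem 2 parallels the theory of free lunches (Kreps, 1981). Iterated weak$^*$ limits go back to Banach and Mazurkiewicz, and their connection with non-Borel sets is familiar from the study of trigonometric series (Kechris and Louveau, 1987). The main work here is to build preferences in which this complexity occurs.

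Section 2 states the axioms. Section 3 contains the representation theorems and Section 4 the impossibility theorems. An open question and an appendix of proofs follow.

## 2 Preferences, trades and axioms

### 2.1 Representations

Throughout, $\Theta=[0,1]$ and $A$ is a nonempty set. *Preferences* are a family $\{\prec_\theta:\theta\in\Theta\}$ of binary relations on $A$. We write $a\precsim_\theta b$ when $b\prec_\theta a$ fails. A *representation* is a function $U:A\times\Theta\to\mathbb R$ such that $a\prec_\theta b$ if and only if $U(a,\theta)<U(b,\theta)$.

We call a function $f:A\times\Theta\to\mathbb R$

- *$p$-dominated* if it satisfies (1) for some $w\in L^p$;
- *uniformly smooth* if each $f(a,\cdot)$ is differentiable and one constant bounds $|f|$, $|f_\theta|$ and the Lipschitz constants of all the functions $f_\theta(a,\cdot)$;
- *equicontinuous* if $\sup_a|f(a,\theta)-f(a,\eta)|\to0$ as $|\theta-\eta|\to0$.

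Dominated means $1$-dominated. Uniformly smooth functions are $\infty$-dominated, and dominated functions are equicontinuous.

When $A$ is countable, domination alone gives (2). Indeed, $V$ inherits the bound (1), so it is absolutely continuous. At almost every $\theta$, the function $V$ and all the functions $U(a,\cdot)$ are differentiable. At any such interior point, $V-U(a^*(\theta),\cdot)$ has a minimum, so its derivative vanishes.

### 2.2 Ordering and pairwise stability

**Axiom $\mathcal O^*$.** For each $\theta$, the relation $\prec_\theta$ is asymmetric and negatively transitive, and there is a countable $D_\theta\subseteq A$ such that $a\prec_\theta b$ implies $a\precsim_\theta d\precsim_\theta b$ for some $d\in D_\theta$.

This holds if and only if each $\prec_\theta$, taken by itself, has a utility function (Debreu, 1954; Fishburn, 1970, Chapter 3). It imposes no link between different parameters. The link used by O'Callaghan (2017), following Gilboa and Schmeidler (2003), is pairwise stability.

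**Axiom $\mathcal{PS}$.** Each set $\{\theta:a\prec_\theta b\}$ is open in $\Theta$.

### 2.3 Cyclic stability and pumps of higher order

A *trade* is a triple $\tau=(a,b,\theta)$ with $a\precsim_\theta b$: at $\theta$, the agent is willing to give up $a$ for $b$. It is *strict* if $a\prec_\theta b$. Its *gain* under a function $f$ is $f(b,\theta)-f(a,\theta)$. We call $f$ *monotone* if every trade has nonnegative gain. A representation is thus a monotone function under which every strict trade has positive gain.

A *cycle* is a finite sequence of trades $(a_{i-1},a_i,\theta_i)$, $i=1,\dots,n$, with $a_n=a_0$. Put $\theta_{n+1}=\theta_1$. The *traffic* of the cycle counts how often the parameter passes each point:

$$N(\eta)=\#\{i:\eta\text{ lies strictly between }\theta_i\text{ and }\theta_{i+1}\}.$$

If $f$ satisfies (1), then the gains along a cycle add up to

$$\sum_{i=1}^n\big[f(a_i,\theta_i)-f(a_i,\theta_{i+1})\big]\le\int_0^1 wN. \tag{3}$$

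For a strict trade $\tau$, let $\mathcal N(\tau)\subseteq L^\infty$ be the convex hull of the traffic functions of the cycles that contain $\tau$. Its elements are the expected traffic of randomised cycles. It may be empty. For $1\le q<\infty$, *cyclic stability* is the following condition.

**Axiom $\mathcal{CS}_q$.** For each strict trade $\tau$ there is $\varepsilon>0$ such that $\|N\|_q\ge\varepsilon$ for all $N\in\mathcal N(\tau)$.

When $q=1$ randomisation is immaterial, and $\|N\|_1$ is the distance travelled by the parameter. Example 1 violates $\mathcal{CS}_1$.

Next put $\mathcal N_0(\tau)=\mathcal N(\tau)$. Let $\mathcal N_{\alpha+1}(\tau)$ consist of the almost everywhere limits of uniformly bounded sequences in $\mathcal N_\alpha(\tau)$, and take unions at limit ordinals. These sets are convex and increase with $\alpha$. For a countable ordinal $\alpha$, the next axiom says that there is *no pump of order $\alpha$*.

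**Axiom $\mathcal{NP}_\alpha$.** For each strict trade $\tau$, the zero function is not in $\mathcal N_\alpha(\tau)$.

**Example 1 (continued).** Let $\kappa$ now be the Cantor function, and let $\tau$ be the gift at $\theta=0$. Let $[\eta,\zeta]$ be one of the $2^m$ intervals at stage $m$ of the construction of the Cantor set. Buying at $\zeta$ and selling at $\eta$ costs the agent $2^{-m}$. So $2^m$ rounds close a cycle, with traffic $2\cdot 1_{(0,\eta)}+2^{m+1}1_{(\eta,\zeta)}$.

Average this over the $2^{m-j}$ such intervals in $[0,3^{-j}]$. The average is at most $2+2^{j+1}$. As $m\to\infty$, it converges almost everywhere to a function $N_j\le2$ that vanishes outside $[0,3^{-j}]$. Since $N_j\to0$, axiom $\mathcal{NP}_2$ fails.

### 2.4 Baskets of trades

For differentiability we use an approximate cancellation condition in the spirit of Scott (1964). A *basket* $\lambda$ assigns nonnegative weights to finitely many trades. Its *imbalance* in action $c$ is the function

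$$M_c(\eta)=\sum_{(a,b,\theta)}\lambda(a,b,\theta)\,\big(1_{\{b=c\}}-1_{\{a=c\}}\big)\,(\theta-\eta)^+,\qquad -1\le\eta\le1 .$$

It vanishes exactly when $c$ is acquired and given up with the same total weight at each parameter.

**Axiom $\mathcal{BS}$.** For each strict trade $\tau$ there is $\varepsilon>0$ such that $\sum_c\int_{-1}^1|M_c|\ge\varepsilon$ for every basket with $\lambda(\tau)\ge1$.

### 2.5 Comparison with pairwise stability

**Remark 1** (proof in A.1). *Let $\mathcal O^*$ hold. Then $\mathcal{PS}$ is equivalent to the restriction of $\mathcal{CS}_1$ to cycles of two trades. If $A$ is finite, $\mathcal{PS}$ is equivalent to $\mathcal{CS}_1$.*

Example 1 shows that the second equivalence fails for countably infinite $A$.

## 3 Representation theorems

In this section $A$ is arbitrary and carries no topology. Each proof first finds a monotone function for one strict trade at a time, and then adds countably many of these functions.

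### 3.1 From single trades to a representation

**Lemma 1.** *Let $\tau$ be a strict trade and let $w\ge0$ be integrable. Suppose that $\int wN\ge1$ for all $N\in\mathcal N(\tau)$. Then some monotone $f:A\times\Theta\to[0,1]$ satisfies (1) with this $w$ and gives $\tau$ gain $1$.*

*Proof.* Write $\tau=(a,b,\theta)$ and $\rho(\eta,\zeta)=|\int_\eta^\zeta w|$. A *route* to $c$ is a sequence of $n\ge0$ trades $(a_{i-1},a_i,\theta_i)$ with $a_0=b$ and $a_n=c$. With $\theta_0=\theta$ and $\theta_{n+1}=\eta$, let $d(c,\eta)\in[0,\infty]$ be the infimum of $\sum_{i=0}^n\rho(\theta_i,\theta_{i+1})$ over routes to $c$. Put $f=\max\{0,1-d\}$.

Since $d(c,\zeta)\le d(c,\eta)+\rho(\eta,\zeta)$, the function $f$ satisfies (1). If $c\precsim_\eta c'$, appending the trade $(c,c',\eta)$ shows that $d(c',\eta)\le d(c,\eta)$. So $f$ is monotone. The empty route gives $f(b,\theta)=1$. Any route to $a$, followed by $\tau$, is a cycle. Hence $d(a,\theta)\ge1$ and $f(a,\theta)=0$. ∎

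There may be uncountably many strict trades, and $\mathcal O^*$ provides no countable set of actions that serves all parameters. Equicontinuity makes up for this.

**Lemma 2** (proof in A.2). *Let $\mathcal O^*$ hold. Let $\mathcal F$ be a set of monotone functions, each of them equicontinuous, such that every strict trade has gain at least $1$ under some member. Then $\mathcal F$ has a countable subset such that every strict trade has positive gain under some member of the subset.*

### 3.2 Bounds in $L^p$

**Theorem 1.** *Let $1<p\le\infty$ and $1/p+1/q=1$. Preferences have a $p$-dominated representation if and only if $\mathcal O^*$ and $\mathcal{CS}_q$ hold.*

*Proof.* Let $U$ be a representation that satisfies (1). Then $\mathcal O^*$ holds. If a strict trade $\tau$ has gain $\delta>0$ under $U$, then (3) gives

$$\int wN\ge\delta\qquad\text{for all }N\in\mathcal N(\tau). \tag{4}$$

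When $w\in L^p$, Hölder's inequality yields $\mathcal{CS}_q$.

Conversely, let the axioms hold and fix a strict trade $\tau$. The convex set $\mathcal N(\tau)$ misses a ball around $0$ in $L^q$. By the Hahn–Banach theorem, some $w\in L^p$ has $\int wN\ge1$ on $\mathcal N(\tau)$. Traffic is nonnegative, so we may replace $w$ by $|w|$ and apply Lemma 1.

From the functions so obtained, Lemma 2 selects countably many $f_n$, with bounds $w_n\in L^p$. The sum

$$U=\sum_n\frac{2^{-n}}{1+\|w_n\|_p}\,f_n$$

is monotone and $p$-dominated, and every strict trade has positive gain under it. ∎

### 3.3 Extension to integrable bounds

**Theorem 2.** *Preferences have a dominated representation if and only if $\mathcal O^*$ holds and $\mathcal{NP}_\alpha$ holds for every countable ordinal $\alpha$.*

*Proof.* By dominated convergence and induction on $\alpha$, inequality (4) extends to every $\mathcal N_\alpha(\tau)$. This proves necessity.

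For sufficiency, fix a strict trade $\tau$ and let $\mathcal N^*$ be the union of the sets $\mathcal N_\alpha(\tau)$ over countable $\alpha$. It is convex and omits $0$. Any sequence in $\mathcal N^*$ lies in a single $\mathcal N_\alpha(\tau)$, so $\mathcal N^*$ is closed under bounded almost everywhere limits.

Let $B$ be a closed ball of $L^\infty$. Every sequence that converges in $L^2$ has a subsequence that converges almost everywhere, so $\mathcal N^*\cap B$ is closed in $L^2$. Being convex, it is weakly closed in $L^2$. Since $L^2\subseteq L^1$, it is then weak$^*$ closed in $L^\infty$.

The Krein–Šmulian theorem states that a convex subset of a dual Banach space is weak$^*$ closed whenever its intersection with every closed ball is. So $\mathcal N^*$ is weak$^*$ closed, and some $w\in L^1$ has $\int wN\ge1$ on $\mathcal N^*$. The proof now ends as that of Theorem 1, with $p=1$. ∎

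### 3.4 Uniformly smooth representations

For countable $A$, the axioms of Theorems 1 and 2 already deliver formula (2). The next theorem delivers it for every $A$.

**Theorem 3.** *Preferences have a uniformly smooth representation if and only if $\mathcal O^*$ and $\mathcal{BS}$ hold.*

*Proof.* A function $f$ is uniformly smooth if and only if

$$f(c,\theta)=\int_{-1}^1\psi_c(\eta)\,(\theta-\eta)^+\,d\eta \tag{5}$$

for a bounded family $(\psi_c)_{c\in A}$ in $L^\infty[-1,1]$. To obtain $\psi_c$ from $f$, use the second derivative of $f(c,\cdot)$ on $(0,1]$. On $[-1,0]$, use the affine function with $\int_{-1}^0\psi_c=f_\theta(c,0)$ and $\int_{-1}^0\eta\,\psi_c(\eta)\,d\eta=-f(c,0)$.

Under (5), the weighted sum of the gains in a basket is $\sum_c\int\psi_cM_c$. If $f$ is a representation and $\lambda(\tau)\ge1$, this sum is at least the gain of $\tau$. Necessity follows.

For sufficiency, consider the finitely supported families $(M_c)$ in $L^1[-1,1]$, normed by $\sum_c\|M_c\|_1$. The continuous linear functionals on this space are the bounded families $(\psi_c)$. For a strict trade $\tau$, the imbalances of baskets with $\lambda(\tau)\ge1$ form a convex set at positive distance from $0$. Separation gives a uniformly smooth $f$ under which every such basket has weighted gain at least $1$.

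In particular, $\tau$ has gain at least $1$. Any trade can be added to the basket with arbitrarily large weight, so $f$ is monotone. Now apply Lemma 2, and add the selected functions with positive weights small enough to make their smoothness constants summable. ∎

## 4 Limits to axiomatisation

Can the axioms of Theorem 2 be replaced by one axiom, or by countably many? A condition that simply asserts the existence of $U$ or $w$ would do, so we must say which conditions count.

Let $A$ be either countable and discrete or equal to $[0,1]$. Let $\mathcal P(A)$ be the set of preferences for which each $\precsim_\theta$ is complete and transitive and the graph $\{(\theta,a,b):a\precsim_\theta b\}$ is closed. Such preferences satisfy $\mathcal O^*$ (Debreu, 1954). For discrete $A$, the graph is closed exactly when $\mathcal{PS}$ holds.

Give $\mathcal P(A)$ the $\sigma$-algebra generated by the statements

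$$a\prec_\theta b\ \text{ for all }(\theta,a,b)\in K,\qquad K\subseteq\Theta\times A^2\text{ compact}. \tag{6}$$

These generate the Borel sets of the usual topology of closed convergence of graphs. Completeness and transitivity are Borel conditions on a closed graph, so $\mathcal P(A)$ is a standard Borel space.

A subset of a standard Borel space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. Both classes are closed under countable unions, countable intersections and Borel preimages. An analytic set is *complete* if every analytic set is its preimage under some Borel map. A complete analytic set is not coanalytic. See Kechris (1995, Sections 14 and 26).

Now consider any axiom of the form "for all sequences of actions, parameters and real numbers, $P$ holds". Here $P$ may be built, by negation and countable conjunction, from comparisons $a\prec_\theta b$, statements (6) and Borel conditions on the sequences. Such an axiom defines a coanalytic set, and so does any countable list of them. This covers the familiar ordering, Archimedean and cancellation axioms, as well as $\mathcal{CS}_q$ and $\mathcal{BS}$.

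**Theorem 4** (proof in A.5). *Let $A$ be countably infinite. The preferences in $\mathcal P(A)$ that have a dominated representation form a complete analytic set. In particular, no countable list of coanalytic axioms characterises them.*

**Corollary 1.** *Let $A$ be countably infinite. For every countable ordinal $\alpha$, some preferences satisfy $\mathcal O^*$, $\mathcal{PS}$ and $\mathcal{NP}_\alpha$ and have no dominated representation.*

*Proof.* We show by induction on $\alpha$ that the relation "$\tau$ is strict and $N\in\mathcal N_\alpha(\tau)$" is analytic jointly in the preferences, $\tau$ and $N\in L^1$. For $\alpha=0$, it asserts the existence of finitely many actions, parameters and weights that satisfy a Borel condition. At a successor ordinal, it asserts the existence of a uniformly bounded sequence in the preceding set that converges to $N$ in $L^1$. At a limit ordinal, it is a countable union.

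So $\mathcal{NP}_\alpha$ defines a coanalytic set. By Theorem 2 this set contains the set in Theorem 4, and the two cannot be equal. ∎

Differentiability raises a separate obstacle. Derivatives at the endpoints of $\Theta$ are one-sided.

**Theorem 5** (proof in A.6). *Let $A=[0,1]$, and let $\mathcal Q\subseteq\mathcal P(A)$ have the following two properties.*

1. *$\mathcal Q$ contains all preferences with a representation $U$ such that $U$ and $U_\theta$ are jointly continuous.*
2. *Each member of $\mathcal Q$ has a representation $U$ such that every $U(a,\cdot)$ is differentiable at $0$, and such that either $U(\cdot,0)$ is continuous or $\sup_a|U(a,\theta)-U(a,0)|\to0$ as $\theta\to0$.*

*Then $\mathcal Q$ is not coanalytic.*

Theorem 5 applies to the preferences that have a representation of any one of the following kinds:

- dominated and differentiable in the parameter, as in Theorem 2 of Milgrom and Segal (2002);
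- equidifferentiable with bounded derivatives, as in their Theorem 3;
- jointly continuous with a jointly continuous derivative;
- differentiable and absolutely equi-continuous, as in Sinander (2022).

The two proofs share one idea. A utility on an interval of levels defines a measure on that interval. If a band of levels becomes an indifference class at a nearby parameter, regularity in the parameter forces the band to have small measure. We arrange the bands so that a nonzero measure can meet all these requirements only if a given tree has a branch of a certain kind.

## 5 A closing remark

Our results concern the hypotheses of envelope theorems. Formula (2) can also hold for utilities that are not dominated. We have not characterised the preferences that have a representation satisfying (2) for every subset of actions and every optimal selection, and we do not know whether that class is coanalytic. For countable $A$ it contains the class of Theorem 2. The proof of Theorem 4 does not settle the question, because it uses one bound $w$ for all actions at once.

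## Appendix A: Proofs

### A.1 Proof of Remark 1

A cycle of two trades that contains $(a,b,\theta)$ is determined by a parameter $\eta$ with $b\precsim_\eta a$. Its traffic has $\|N\|_1=2|\theta-\eta|$. This gives the first claim.

Let $A$ be finite and let $\mathcal{PS}$ hold. Given $\theta$, there is $\varepsilon>0$ such that all strict preferences at $\theta$ persist within distance $\varepsilon$ of $\theta$. Every trade $(c,c',\eta)$ with $|\eta-\theta|<\varepsilon$ then has $c\precsim_\theta c'$. By transitivity, a cycle that contains a strict trade at $\theta$ must leave this neighbourhood. So $\|N\|_1\ge\varepsilon$. ∎

### A.2 Proof of Lemma 2

Fix an interval $J=[\zeta,\zeta']\subseteq\Theta$ with rational endpoints. Let $\mathcal F_J$ consist of those $f\in\mathcal F$ with $|f(a,\eta)-f(a,\zeta)|\le\frac1{10}$ for all $a\in A$ and $\eta\in J$. Until the last paragraph, all comparisons are made at $\zeta$.

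Call a pair $(a,b)$ *wide* if $f(b,\zeta)-f(a,\zeta)>\frac14$ for some $f\in\mathcal F_J$. Let $A^+$ be the set of $a$ such that $(a,b)$ is wide whenever $a\prec b$. Let $A^-$ be the set of $b$ such that $(a,b)$ is wide whenever $a\prec b$.

Every $S\subseteq\mathbb R$ has a countable subset that meets both $[s,s+\delta)$ and $(s-\delta,s]$ for all $s\in S$ and $\delta>0$. To see this, take a countable dense subset and add the countably many points of $S$ that are isolated on one side. Apply this to the images of $A$, $A^+$ and $A^-$ under a utility for $\prec_\zeta$. We obtain a countable $D\subseteq A$ such that, whenever $E\in\{A,A^+,A^-\}$ and $a\prec b$,

- if $a\in E$, then $a\precsim c\prec b$ for some $c\in D\cap E$;
- if $b\in E$, then $a\prec d\precsim b$ for some $d\in D\cap E$.

**Claim.** *If $f\in\mathcal F_J$ and $f(b,\zeta)-f(a,\zeta)>\frac34$, then some wide pair $(c,d)\in D^2$ has $a\precsim c$ and $d\precsim b$.*

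Monotonicity gives $a\prec b$. If $a\in A^+$, choose $c\in D\cap A^+$ with $a\precsim c\prec b$, and then $d\in D$ with $c\prec d\precsim b$. The case $b\in A^-$ is symmetric.

Otherwise there are $a'\succ a$ and $b'\prec b$ such that neither $(a,a')$ nor $(b',b)$ is wide. Choose $c,d\in D$ with $a\precsim c\prec a'$ and $b'\prec d\precsim b$. Then $f(c,\zeta)\le f(a,\zeta)+\frac14$ and $f(d,\zeta)\ge f(b,\zeta)-\frac14$. So $(c,d)$ is wide, which proves the claim.

For each $J$ and each wide pair in the corresponding $D^2$, select one member of $\mathcal F_J$ that witnesses wideness. This selects countably many functions. Let a strict trade $(a,b,\theta)$ have gain at least $1$ under $f\in\mathcal F$. By equicontinuity, $f\in\mathcal F_J$ for some $J$ that contains $\theta$, and then $f(b,\zeta)-f(a,\zeta)\ge\frac45$. By the claim and monotonicity, some selected $f'\in\mathcal F_J$ has $f'(b,\zeta)-f'(a,\zeta)>\frac14$. The gain of $(a,b,\theta)$ under $f'$ therefore exceeds $\frac14-\frac15>0$. ∎

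### A.3 Trees and measures

**Trees.** Below, $s,t,v$ are finite binary words and $x,y$ are infinite binary sequences. We write $|s|$ for length, $x|n$ for the prefix of length $n$, and $\bar0,\bar1$ for the constant sequences. Juxtaposition is concatenation.

A *tree* is a nonempty set of words that is closed under prefixes. Trees form a compact metrizable space in the product topology. A *branch* is a sequence whose prefixes all lie in the tree. Call a tree *good* if it has a branch with infinitely many ones.

The good trees form a complete analytic set. Indeed, the trees on $\mathbb N$ that have an infinite branch do so (Kechris, 1995, Theorem 27.1). A nonempty tree $S$ on $\mathbb N$ has such a branch exactly when the prefixes of the sequences $0^{n_1}1\cdots0^{n_j}1\bar0$, for $(n_1,\dots,n_j)\in S$, form a good tree. This coding is continuous.

Fix a tree $T$. A *block* is a word outside $T$ whose proper prefixes all lie in $T$. A word is *rejected* if it is a concatenation of one or more blocks. No block is a proper prefix of another, so this decomposition is unique. Call $x$ *admissible* if it has infinitely many ones and only finitely many rejected prefixes.

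If $x$ is admissible, deleting its longest rejected prefix (if any) leaves a branch of $T$. So $T$ is good. Conversely, let $T$ have a branch $x^*$ with infinitely many ones. Then every word $s$ is a prefix of an admissible sequence. If some rejected word $s'$ extends $s$, take $s'x^*$. If none does, take $s\bar1$.

**Intervals.** Define

$$\pi(x,y)=\sum_{i\ge1}(x_i+2y_i)\,4^{-i}\in[0,1].$$

For $|s|=|t|=n$, the *cell* $I(s,t)$ is the set of all points $\pi(sx,ty)$. The cells of *depth* $n$ are the $4^n$ intervals $[j4^{-n},(j+1)4^{-n}]$. We call a cell even or odd according to the parity of $j$.

For fixed $x$, the map $y\mapsto\pi(x,y)$ is strictly increasing for the lexicographic order. Let $K_x$ be its range, and let $\nu_x$ be the image under it of the fair coin-tossing measure. Then $\nu_x$ is atomless, and

$$\nu_x(I(s,t))=\begin{cases}2^{-n}&\text{if }s=x|n,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$

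List the sequences with finitely many ones as $e^5,e^6,\dots$. For $k\ge5$ put

$$H(k,t)=\big[\pi(e^k,t\bar0),\ \pi(e^k,t\bar1)\big],\qquad G(k,t)=\big[\pi(e^k,t0\bar1),\ \pi(e^k,t1\bar0)\big].$$

These intervals have rational endpoints, and $G(k,t)\subseteq H(k,t)\subseteq I(e^k|n,t)$ for $n=|t|$. The $2^n$ intervals $H(k,t)$ with $|t|=n$ are disjoint and cover the Cantor set $K_{e^k}$. The interiors of the intervals $G(k,t)$ are the gaps of $K_{e^k}$.

For $m,k\ge1$, define a finite family $\mathcal H_{m,k}$ of disjoint closed intervals as follows.

- $\mathcal H_{m,1}$ and $\mathcal H_{m,2}$ consist of the even and the odd cells of depth $2m$, respectively.
- If $m=3n$, then $\mathcal H_{m,3}$ and $\mathcal H_{m,4}$ consist of the even and the odd cells $I(s,t)$ of depth $n$ with $s$ rejected. For other $m$ they are empty.
- For $k\ge5$, $\mathcal H_{m,k}=\{H(k,t):|t|=m+2k\}$.

Define $\mathcal G_{m,k}$ in the same way, with $G(k,t)$ in place of $H(k,t)$. For a finite Borel measure $\nu$ on $[0,1]$, let $h_{m,k}(\nu)$ and $g_{m,k}(\nu)$ be the largest measure of a member of $\mathcal H_{m,k}$ and of $\mathcal G_{m,k}$, respectively. For an empty family the value is zero.

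**Lemma 3.**

*(a) If $T$ is good, there is a finite atomless measure $\nu$ with support $[0,1]$ such that $\nu(K_{e^k})=0$ for all $k\ge5$,*

$$\sum_{m,k}2^m g_{m,k}(\nu)<\infty,\qquad\text{and}\qquad 2^{m+k}h_{m,k}(\nu)\to0\ \text{ as }m+k\to\infty. \tag{8}$$

*(b) If $T$ is not good, and $\nu$ is a finite measure with $\lim_m2^mh_{m,k}(\nu)=0$ for each $k$, then $\nu=0$.*

*Proof.* (a) We first verify (8) for $\nu_x$, where $x$ is admissible. For $k=1,2$, equation (7) gives $g_{m,k}=h_{m,k}\le4^{-m}$. For $k=3,4$, both numbers vanish for large $m$, since $x$ has finitely many rejected prefixes.

Let $k\ge5$, and let $d$ be the length of the longest common prefix of $x$ and $e^k$. It is finite because $x\neq e^k$. By (7), $h_{m,k}\le2^{-m-2k}$ for all $m$, and $g_{m,k}=h_{m,k}=0$ when $m+2k>d$. This proves the second part of (8). It also shows that $\nu_x(K_{e^k})=0$.

The measure $\nu_x$ is carried by the cells $I(x|d,t')$ with $|t'|=d$. Each has mass $2^{-d}$ and contains a point of $K_{e^k}$. The interior of $G(k,t)$ contains no such point, so it meets at most two of these cells. Hence $g_{m,k}\le2^{1-d}$, and

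$$\sum_m2^mg_{m,k}(\nu_x)\le\sum_{1\le m\le d-2k}2^{m+1-d}\le2^{2-2k}.$$

This is summable in $k$, which proves the first part of (8).

Now choose admissible sequences $x^1,x^2,\dots$ such that every word is a prefix of one of them. Let $\nu=\sum_jc_j\nu_{x^j}$ with $c_j>0$. Every cell then has positive measure. The functions $g_{m,k}$ and $h_{m,k}$ are countably subadditive and positively homogeneous in the measure. The conditions in (8) say that two arrays lie in the Banach spaces $\ell^1$ and $c_0$. So $\nu$ is finite and satisfies (8) if the weights decrease fast enough.

(b) There are at most $4^n$ cells $I(s,t)$ of depth $n$ with $s$ rejected, and their largest measure is $o(8^{-n})$. By the Borel–Cantelli lemma, the points that lie in such cells for infinitely many $n$ form a null set. Each $K_{e^k}$ is also null, since

$$\nu(K_{e^k})\le2^{m+2k}h_{m,k}(\nu)\to0 .$$

Every point of $[0,1]$ has the form $\pi(x,y)$, and no $x$ is admissible. So these countably many null sets cover $[0,1]$. ∎

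### A.4 Turning intervals into indifference classes

Suppose we are given countably many pairwise disjoint, nondegenerate closed intervals $W\subseteq\Theta$, called *windows*. Let $\theta_W$ be the midpoint of $W$. Each window carries one of the families $\mathcal G_{m,k}$ or $\mathcal H_{m,k}$, and each pair $(m,k)$ is used for finitely many windows. For every $\varepsilon>0$, only finitely many windows then carry an interval longer than $\varepsilon$.

Let $\beta_W$ be the function $(1-\eta^2)^2$ on $[-1,1]$, transferred affinely to $W$ and extended by zero. It is continuously differentiable, equals $1$ only at $\theta_W$, and has $\int|\beta_W'|=2$.

Let $F:[0,1]\to\mathbb R$ be continuous and strictly increasing, with Stieltjes measure $\nu$. For each window define a continuous function $\Delta_W$ on $[0,1]$ as follows.

- On each interval $[r,r']$ carried by $W$, put $\Delta_W=F-F(r)$.
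- At $0$ and at $1$, put $\Delta_W=0$ unless it is already defined there.
- On each remaining interval, interpolate by an affine function of $F$.

Then $\Delta_W$ is nonnegative and is bounded by the largest $\nu$-measure of a carried interval. The function $F-\Delta_W$ is constant on each carried interval. It is strictly increasing on the remaining intervals, because $\Delta_W$ is nonincreasing there. Put

$$\Phi_F(r,\theta)=F(r)-\sum_W\beta_W(\theta)\,\Delta_W(r). \tag{9}$$

We use three properties of this function.

**(P1)** $\Phi_F$ is jointly continuous. The terms of the sum have disjoint supports and their suprema tend to zero, so the sum converges uniformly.

**(P2)** For $r<r'$ we have $\Phi_F(r,\theta)\le\Phi_F(r',\theta)$. Equality holds exactly when $\theta=\theta_W$ for some $W$ and $r,r'$ lie in one interval carried by $W$. This follows on writing $\Phi_F=(1-\beta_W)F+\beta_W(F-\Delta_W)$ for $\theta\in W$. In particular, the orderings defined by $\Phi_F$ do not depend on $F$.

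**(P3)** Take $F$ to be the identity, and fix the windows and their indices $(m,k)$. Then $\Phi_F$ depends continuously on $T$ in the uniform norm. Indeed, if two trees contain the same words of length at most $n$, their families can differ only for $k\in\{3,4\}$ and $m>3n$. The two functions then differ by at most $4^{-n}$.

### A.5 Proof of Theorem 4

The set in question is analytic. It is the projection of the set of triples, consisting of preferences, $U\in C(\Theta)^A$ and $w\in L^1$, such that (1) holds and $U$ represents the preferences. The first condition is closed. The second is Borel, because the map from $U$ to the preferences it represents is Borel by (6).

It remains to construct a Borel map from trees to $\mathcal P(A)$ under which exactly the good trees yield preferences with a dominated representation.

**Step 1 (the preferences).** Let $Z\subseteq\Theta$ be the middle-thirds Cantor set, and let $z(y)=\sum_i2y_i3^{-i}$. For a word $v$ put $Z_v=[z(v\bar0),z(v\bar1)]$. For each nonempty $v$, place disjoint windows $W(v,k)$, $k\ge1$, in the open middle third of $Z_v$. Let $W(v,k)$ carry $\mathcal G_{|v|,k}$.

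There are two kinds of action, and each action $a$ has a *level* $\ell_a:\Theta\to[0,1]$.

A *constant* is a rational $r\in[0,1]$, with $\ell_r\equiv r$.

A *climber* is a triple $a=(k,v,t)$ with $k\ge5$, $v$ nonempty and $|t|=|v|+2k$. On $Z\cap Z_v$ its level is

$$\ell_a(z(vy))=\pi(e^k,ty).$$

Extend $\ell_a$ by constants to the left and to the right of $Z_v$. For any word $v'$, the two ends of the middle third of $Z_{vv'}$ now have as their levels the two ends of $G(k,tv')$. On that middle third, let $\ell_a$ take the lower value up to the midpoint of $W(vv',k)$ and the upper value afterwards.

Thus a climber crosses $H(k,t)$ as the parameter crosses $Z_v$. Its level is nondecreasing and stays in $H(k,tv')$ on $Z_{vv'}$. So its only discontinuities are the jumps just described. Each jump occurs at the midpoint of a window and crosses an interval carried by that window.

The actions form a countably infinite set that does not depend on $T$, and we identify it with $A$. Put

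$$U_F(a,\theta)=\Phi_F(\ell_a(\theta),\theta).$$

By (P1) and (P2), each $U_F(a,\cdot)$ is continuous, including at the jumps of $\ell_a$. By (P2), all the functions $U_F$ represent the same preferences, which therefore lie in $\mathcal P(A)$. By (P3), each statement (6) holds on an open set of trees. So the map from trees to preferences is Borel.

**Step 2 (good trees).** Take $\nu$ from Lemma 3(a) and let $F(r)=\nu([0,r])$. We show that $U_F$ is dominated.

Fix an action $a$. Let $j_W$ be the jump of $F\circ\ell_a$ at $\theta_W$, which may be zero. For a climber $(k,v,t)$, the part of $H(k,t)$ that is not crossed by jumps lies in the null set $K_{e^k}$. So all the growth of $F\circ\ell_a$ comes from its jumps. The same is trivially true of a constant. Hence

$$U_F(a,\theta)=F(\ell_a(0))+\sum_W\varphi_W(\theta),\qquad \varphi_W(\theta)=j_W1_{\{\theta>\theta_W\}}-\beta_W(\theta)\,\Delta_W(\ell_a(\theta)).$$

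The level $\ell_a$ is constant on each half of $W$, and $\Delta_W\circ\ell_a$ jumps by exactly $j_W$ at $\theta_W$. So $\varphi_W$ is continuous and piecewise continuously differentiable. For $W=W(v,k)$ it satisfies $|\varphi_W'|\le g_{|v|,k}(\nu)\,|\beta_W'|$.

Therefore $U_F$ satisfies (1) with

$$w=\sum_{v,k}g_{|v|,k}(\nu)\,\big|\beta'_{W(v,k)}\big| .$$

This function does not depend on $a$. By (8), $\int w=2\sum_{m,k}2^mg_{m,k}(\nu)<\infty$.

**Step 3 (other trees).** Suppose that $T$ is not good and that some representation $U$ satisfies (1). For a binary sequence $y$ put

$$\varepsilon_m(y)=2^m\int_{Z_{y|m}}w .$$

Under fair coin tossing, $(\varepsilon_m)$ is a nonnegative supermartingale, so it converges almost surely. Its expectation tends to $\int_Zw=0$. By Fatou's lemma, the limit is almost surely zero. Fix $y$ with $\varepsilon_m(y)\to0$, and put $\theta^*=z(y)$. This point lies in no window, so $u(r)=U(r,\theta^*)$ is strictly increasing on the constants.

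We claim that, for all $m,k\ge1$,

$$u(r')-u(r)\le2^{1-m}\varepsilon_m(y)\qquad\text{whenever }[r,r']\in\mathcal H_{m,k}. \tag{10}$$

Let $v=y|m$, and begin a cycle with the trade $(r,r',\theta^*)$. If $k\le4$, close it by trading $r'$ for $r$ at the midpoint of $W(v,k)$. If $k\ge5$, then $[r,r']=H(k,t)$ for some $t$. Trade $r'$ for the climber $(k,v,t)$ at the right end of $Z_v$, and trade the climber for $r$ at the left end. In both cases the traffic is at most $2$ on $Z_v$ and zero elsewhere. So (3) gives (10).

By (10) with $k=1,2$, the increments of $u$ across cells of depth $2m$ tend uniformly to zero. Hence $u$ extends to a continuous increasing function on $[0,1]$. Its Stieltjes measure is nonzero and, by (10), satisfies the hypothesis of Lemma 3(b). This is a contradiction. ∎

### A.6 Proof of Theorem 5

**Step 1 (the preferences).** For each $m\ge1$, place disjoint windows $W(m,k)$, $k\ge1$, in $(2^{-m-1},2^{-m})$. Let $W(m,k)$ have length $2^{-m-k-2}$ and carry $\mathcal H_{m,k}$. Write $\theta_{m,k}$ for its midpoint.

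Associate with $T$ the preferences on $A=[0,1]$ that the functions $\Phi_F$ represent. By (P1)–(P3), this defines a Borel map from trees to $\mathcal P(A)$. We show that the preimage of $\mathcal Q$ is the set of good trees, which is not coanalytic.

**Step 2 (good trees).** Take $\nu$ from Lemma 3(a) and let $F(r)=\nu([0,r])$. For $W=W(m,k)$, the function $|\beta_W'(\theta)\Delta_W(r)|$ is bounded by a fixed multiple of $2^{m+k}h_{m,k}(\nu)$. By (8), these bounds tend to zero.

The supports are disjoint, so the series obtained by differentiating (9) in $\theta$ converges uniformly. Thus $\Phi_F$ and its derivative in $\theta$ are jointly continuous. By property 1, the preferences lie in $\mathcal Q$.

**Step 3 (other trees).** Suppose that $T$ is not good and that the preferences have a representation $U$ as in property 2. The function $u=U(\cdot,0)$ is strictly increasing.

It is also continuous. Under the first alternative of property 2 this is assumed. Under the second, note that the ends of each cell of depth $2m$ are indifferent at $\theta_{m,1}$ or at $\theta_{m,2}$. These parameters tend to $0$, so the increments of $u$ across such cells tend uniformly to zero.

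Let $\nu$ be the Stieltjes measure of $u$, and put

$$Q_{m,k}(r)=\frac{U(r,\theta_{m,k})-u(r)}{\theta_{m,k}} .$$

These functions are Borel, because each $U(\cdot,\theta)$ is nondecreasing. By differentiability at $0$,

$$\sup_k|Q_{m,k}(r)-U_\theta(r,0)|\to0\quad\text{as }m\to\infty,\text{ for every }r .$$

By the theorems of Egorov and Lusin, there is a compact set $E$ with $\nu(E)>0$ on which this convergence is uniform and $U_\theta(\cdot,0)$ is continuous.

Let $I\in\mathcal H_{m,k}$ meet $E$, and let $r$ and $r'$ be the least and greatest points of $E\cap I$. They are indifferent at $\theta_{m,k}$, so

$$\nu(E\cap I)\le u(r')-u(r)=\theta_{m,k}\big(Q_{m,k}(r)-Q_{m,k}(r')\big).$$

Here $\theta_{m,k}<2^{-m}$ and $r'-r\le4^{-m/3}$. By uniform convergence and uniform continuity on $E$, the right side is $o(2^{-m})$, uniformly in $I$ and $k$.

The restriction of $\nu$ to $E$ thus satisfies the hypothesis of Lemma 3(b), although it is nonzero. This contradiction shows that the preferences are not in $\mathcal Q$. ∎
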